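\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}

\title{A Short Proof that the Reverse Sampler\\ Targets the Posterior Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reverse sampler fixes the errors of a simulator, solves for the parameter that reproduces the observed statistics, and weights the solution by the prior over the Jacobian determinant. Forneron and Ng state that the weighted averages converge almost surely to posterior expectations. This paper proves their proposition by computing one expected volume in two ways. No conditional distribution is formed, and the prior, proper or not, enters only when the law of large numbers is applied. The conclusion holds outside a null set of observed values that is the same for all priors and test functions. This set cannot be dropped in general, but it is empty under continuity and a locally uniform bound on the Jacobian. The same volume gives the appropriate weight in over-identified models.
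\end{abstract}

\section{Introduction}

A posterior distribution is the normalized product of a prior and a likelihood. In many structural models the likelihood cannot be evaluated, although data are easy to simulate. Estimation is then based on $L$ auxiliary statistics that are informative about the $K$ parameters. Simulated minimum distance searches for a parameter at which the simulated statistics match the observed ones. Approximate Bayesian Computation (ABC) draws parameters from the prior and retains those for which the match is good enough. The reverse sampler (RS) of \citet{fn16}, found independently by \citet{mw15}, joins the two ideas. It solves one matching problem for each draw of the errors and then weights the solutions. Its justification is Proposition 1 of \citet{fn16}, by which the weighted solutions reproduce every posterior expectation when $K=L$.

Several arguments for this result are available. \citet{fn16} work with a joint density of the simulated statistic and the errors at a given parameter value. Since the statistic is a function of the errors, this calculation is a formal one. \citet{mw15} linearize the simulator, replace the ABC acceptance region by an ellipsoid, and let it shrink. \citet{ig20} develop this reading of the weights as volumes. To make it a proof, one must pass a limit through an expectation. A related representation of the posterior is obtained from the co-area formula in \citet{lhm22}.

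The shortest rigorous argument known to us comes from conditional Monte Carlo, where the same weights appeared earlier \citep{lt05}. In the form given by \citet[Section 2]{let20}, it makes the parameter random and changes variables to obtain the joint density of the errors and the statistic. It then forms the conditional density of the errors given the statistic, and returns to the parameter through a substitution principle for conditional expectations. Bayes' theorem identifies the outcome with the normalized product of prior and likelihood. \citet[Theorem 2]{tl15} cover improper priors by means of a theory of conditioning in $\sigma$-finite spaces.

In this paper we keep the change of variable and dispense with the other steps. We compute the expected Lebesgue volume of an ABC acceptance region. Integrating first over the parameter gives the RS weight, and integrating first over the errors gives the likelihood. The region need not be small, so there is no limit to take. The parameter is never random, so there is nothing to condition on, and an improper prior costs nothing.

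The device of integrating over the observed value is borrowed. It is the usual proof of the Kac--Rice formula at almost every level, which goes back to \citet{b72}; see \citet[Proposition 3.2]{aal23}. Our identity (\ref{eq:key}) is a weighted formula of that type, but we do not invoke one. Here the simulator is one-to-one and the weight cancels the Jacobian, so the area formula and the conditional expectation in that proof are not needed. Section 2 gives the proof and then examines the exceptional observed values. Section 3, on which the proof does not depend, turns to over-identified models.

\subsection{Preliminaries}

The parameter space $\Theta\subset\R^K$ is open or compact. The errors $\eps$ have distribution $F_\eps$ on an arbitrary measurable space, and $\mathbb P$ and $\E$ refer to them alone. The simulated statistic $\psi(\theta,\eps)\in\R^L$ is measurable in $\eps$ and differentiable in $\theta$ on an open set containing $\Theta$, with Jacobian matrix $\psi_\theta$. We write $\hat\psi$ for the observed statistic and $t$ for a generic value of it. On Euclidean spaces, measurable means Borel.

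The likelihood $\ell(t|\theta)$ is jointly measurable and, for almost every $\theta$, is a density of $\psi(\theta,\eps)$. The posterior is
\[
p(\theta|\hat\psi)=\frac{\pi(\theta)\ell(\hat\psi|\theta)}{\int_\Theta\pi(\vartheta)\ell(\hat\psi|\vartheta)\,d\vartheta},
\]
where the prior $\pi:\Theta\to[0,\infty)$ is any measurable function that makes the denominator positive and finite.

\paragraph{Assumption A:} $K=L$, and $\Psi\subset\R^K$ is a measurable set of observed values such that, for every $\eps$,
\begin{itemize}
\item[i] the map $\theta\mapsto\psi(\theta,\eps)$ is one-to-one on $\Theta$;
\item[ii] $D(\theta,\eps)=|\det\psi_\theta(\theta,\eps)|$ is positive whenever $\psi(\theta,\eps)\in\Psi$.
\end{itemize}

Assumption A holds if the hypotheses of \citet[Proposition 1]{fn16} hold for all draws at each observed value in $\Psi$. Part ii asks less than they do, as it needs no bound in a neighborhood of the solution.

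Apart from basic measure theory and the strong law of large numbers, the proof uses only the change of variable formula \citep[Theorem 263D]{f01}. If $g$ is differentiable on an open set containing $\Theta$, takes values in $\R^K$, and is one-to-one on $\Theta$, then for measurable $h\ge0$,
\begin{equation}\label{eq:cv}
\int_{g(\Theta)}h(t)\,dt=\int_\Theta h(g(\theta))\,|\det g_\theta(\theta)|\,d\theta .
\end{equation}

\section{The Volume Argument: Case $K=L$}

For $t\in\Psi$, let $\theta_t=\theta_t(\eps)$ be the solution in $\Theta$ of $\psi(\theta,\eps)=t$, and put $v_t=1/D(\theta_t,\eps)$. \citet{fn16} take a solution to exist for every draw. We also allow it not to exist, in which case $v_t$ and any product containing it are zero.\footnote{These quantities are jointly measurable in $(t,\eps)$. Continuity in $\theta$ makes $\psi$ jointly measurable, and $\psi_\theta$ is a limit of difference quotients. A solution lies in a compact set $A\subset\Theta$ exactly when the infimum of $\|\psi(\theta,\eps)-t\|$ over a countable dense subset of $A$ is zero. Finally, the compact subsets generate the Borel sets of $\Theta$, and countably many of them cover it.} The RS repeats the following steps for $b=1,\ldots,B$.
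\begin{itemize}
\item[i] Draw $\eps^b$ from $F_\eps$, independently of the other draws.
\item[ii] Solve for $\theta^b=\theta_{\hat\psi}(\eps^b)$.
\item[iii] Attach the weight $w^b=\pi(\theta^b)\,v_{\hat\psi}(\eps^b)$.
\end{itemize}

\begin{proposition}\label{prop:main}
Under Assumption A there is a Lebesgue null set $N$ such that, for every $\hat\psi\in\Psi\setminus N$, every prior $\pi$, and every measurable $\varphi$ whose posterior expectation exists,
\[
\frac{\sum_{b=1}^B w^b\varphi(\theta^b)}{\sum_{b=1}^B w^b}\ \overset{a.s.}{\longrightarrow}\ \int_\Theta\varphi(\theta)\,p(\theta|\hat\psi)\,d\theta\qquad\text{as }B\to\infty.
\]
\end{proposition}

To prove this, take measurable sets $A\subset\Theta$ and $C\subset\Psi$. Let $V$ be the volume of the acceptance region $\{\theta\in A:\psi(\theta,\eps)\in C\}$. For fixed $\eps$, apply (\ref{eq:cv}) to $h(t)=\I_C(t)\,v_t\,\I_A(\theta_t)$. The factor $v_t$ cancels the determinant, leaving $\int_C v_t\I_A(\theta_t)\,dt=V$. By Tonelli's theorem,
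\begin{equation}\label{eq:volume}
\int_C\E\big[v_t\I_A(\theta_t)\big]\,dt
=\E[V]
=\int_A\mathbb P\big(\psi(\theta,\eps)\in C\big)\,d\theta
=\int_C\Big[\int_A\ell(t|\theta)\,d\theta\Big]dt .
\end{equation}
Let $A$ be the intersection of $\Theta$ with a bounded box with rational corners. Since $V$ is bounded and $C$ is arbitrary, the two integrands in $t$ are finite and equal for almost every $t\in\Psi$. Let $N$ be the union of the exceptional sets over the countably many boxes. Measures that are finite and equal on these boxes coincide, so for $t\in\Psi\setminus N$,
\begin{equation}\label{eq:key}
\E\big[v_tf(\theta_t)\big]=\int_\Theta f(\theta)\,\ell(t|\theta)\,d\theta\qquad\text{for all measurable }f\ge0 .
\end{equation}
Now put $t=\hat\psi$ and $f=\pi,\ \pi\varphi^+,\ \pi\varphi^-$. The i.i.d.\ variables $w^b\varphi(\theta^b)$ have mean $\int\varphi\,\pi\,\ell(\hat\psi|\cdot)$, and the $w^b$ have mean $\int\pi\,\ell(\hat\psi|\cdot)\in(0,\infty)$. The strong law of large numbers, applied to the numerator and the denominator, completes the proof.\hfill$\square$

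\bigskip
The null set is part of the meaning of the proposition. The density $\ell(\cdot|\theta)$, and with it the posterior, is determined only at almost every observed value, and a statistic that has a density falls in $N$ with probability zero. A continuous likelihood does single out the posterior at each value. In that case a uniform form of the Jacobian condition removes the exceptions.

\begin{corollary}\label{cor:every}
In addition to Assumption A, let $\Theta$ and $\Psi$ be open, let $\psi_\theta$ be continuous in $\theta$, and let $\ell$ be continuous on $\Psi\times\Theta$. Suppose that for each compact $A\subset\Theta$, $D$ is bounded away from zero on $\{(\theta,\eps):\theta\in A,\ \psi(\theta,\eps)\in\Psi\}$. Then Proposition \ref{prop:main} holds at every $\hat\psi\in\Psi$.
\end{corollary}

Indeed, let $f\ge0$ be continuous with compact support $A\subset\Theta$, and fix $\eps$. At a value $t\in\Psi$ for which a solution exists, $v_tf(\theta_t)$ is continuous in $t$ by the inverse function theorem. Any other value has a neighborhood that misses the compact set $\psi(A,\eps)$, and there $v_tf(\theta_t)=0$. Since $v_tf(\theta_t)$ is bounded uniformly in $(t,\eps)$, the left side of (\ref{eq:key}) is continuous on $\Psi$. So is the right side, and hence they agree on all of $\Psi$. Such functions $f$ determine a locally finite measure, so (\ref{eq:key}) holds at every $t\in\Psi$ for all measurable $f\ge0$.\hfill$\square$

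\medskip
The first example below illustrates the corollary with an improper prior. The second shows that under the original hypotheses $N$ cannot be omitted, even when the posterior is unambiguous. We write $\phi$ for the standard normal density.

\paragraph{Example 1: Exponential Rate}
As in \citet{fn16}, let $\hat\psi>0$ be the mean of $T$ exponential observations with rate $\theta>0$, and let $\pi=1$. Then $\psi=\eps/\theta$ with $\eps\sim\Gamma(T,T)$, and $D=\psi/\theta$. Corollary \ref{cor:every} applies with $\Psi=(a,\infty)$ for any $0<a<\hat\psi$. The draws $\theta^b=\eps^b/\hat\psi$ follow $\Gamma(T,T\hat\psi)$, and the weights $\theta^b/\hat\psi$ turn this into the posterior $\Gamma(T+1,T\hat\psi)$.

\paragraph{Example 2: An Exceptional Value}
Let $\Theta=\R$, and let $\eps$ consist of a fair coin and an independent standard normal $Z\ne0$. Put $\psi=\theta+Z$ on heads and $\psi=\theta Z$ on tails. Every draw gives a bijection of $\R$ with constant nonzero derivative. Take $\pi$ uniform on $[1,2]$, where the likelihood
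\[
\ell(t|\theta)=\tfrac12\phi(t-\theta)+\tfrac1{2\theta}\phi(t/\theta)
\]
is smooth. At $\hat\psi=0$, tails always gives $\theta^b=0$ and $w^b=0$. The RS therefore converges to the density proportional to $\phi(\theta)$ on $[1,2]$, whereas the posterior is proportional to $\phi(\theta)+\phi(0)/\theta$.\footnote{It does not help to require one bound on one ball around $\theta^b$ for all draws. Take $K=2$, $Z\sim\mathcal N(0,I_2)$ with $Z_1Z_2\neq0$, and $\psi=\theta+Z$ on heads. On tails take $\psi=(Z_1\theta_1,\,G(\theta_1)\theta_2)$, where $G$ is smooth, never vanishes, equals $\mathrm{sign}(Z_2)/|Z_1|$ for $|\theta_1|\le1$, and equals $Z_2$ for $|\theta_1|\ge2$. At $\hat\psi=0$ we have $D=1$ on the unit ball around every $\theta^b$. For $\pi$ uniform on $[2,3]^2$, the RS again misses the term $\phi(0)^2/(2\theta_1\theta_2)$ that tails contributes to the likelihood.}

\section{The Volume Argument: Case $L>K$}

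With more statistics than parameters, an exact match is usually impossible. \citet[Section 3]{fn16} minimize the distance $\|x\|_W=(x'Wx)^{1/2}$ for a positive definite $W$. They suggest, without a formal statement, replacing $D$ by $\det(\psi_\theta'\psi_\theta)^{1/2}$ and applying a kernel to the minimized distance. The volume of the acceptance region shows that $W$ belongs inside this determinant. We prove this for one convenient kernel and under stronger conditions than those of Section 2. For $b=1,\ldots,B$:
\begin{itemize}
\item[i] Draw $\eps^b$ from $F_\eps$, independently of the other draws.
\item[ii] Let $\theta^b$ be a measurably chosen minimizer of $\|\psi(\theta,\eps^b)-\hat\psi\|_W$, and let $r^b$ be the minimum.
\item[iii] Set $v^b=\det(\psi_\theta'W\psi_\theta)^{-1/2}$ at $(\theta^b,\eps^b)$, and $w^b=\pi(\theta^b)\,v^b\,\big(1-(r^b/\delta)^2\big)_+^{K/2}$.
\end{itemize}

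\paragraph{Assumption B:} $\Theta=\R^K$, $\ell$ is continuous, and there are constants $c>0$ and $M\ge 0$ such that, for all $\theta$, $u$ and $\eps$,
\begin{itemize}
\item[i] $\|\psi(\theta+u,\eps)-\psi(\theta,\eps)\|_W\ge c\|u\|$;
\item[ii] $\|\psi(\theta+u,\eps)-\psi(\theta,\eps)-\psi_\theta(\theta,\eps)u\|_W\le M\|u\|^2$.
\end{itemize}

\begin{proposition}
Let Assumption B hold, and let $\pi$ and $\pi\varphi$ be continuous with compact support. If $\delta\to0$ and $B\delta^{L-K}\to\infty$, then $\sum_bw^b\varphi(\theta^b)/\sum_bw^b$ converges in probability to $\int\varphi(\theta)p(\theta|\hat\psi)\,d\theta$.
\end{proposition}

The proof puts the ellipsoid of \citet{mw15} between two acceptance regions. Fix a draw and evaluate $\psi_\theta$ at $\theta^b$. Part i ensures that a minimizer exists and that $\|\psi_\theta u\|_W\ge c\|u\|$, whence $v^b\le c^{-K}$. Put $d(\theta)=\|\psi(\theta,\eps^b)-\hat\psi\|_W$. By the first order condition, the linearized distance at $\theta=\theta^b+u$ is
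\[
q(\theta)=\|\psi(\theta^b,\eps^b)-\hat\psi+\psi_\theta u\|_W=\big((r^b)^2+\|\psi_\theta u\|_W^2\big)^{1/2}.
\]
Part ii gives $|d-q|\le M\|u\|^2$. If $q\le\delta$, then $\|u\|\le\delta/c$. If $d\le\delta$, then also $r^b\le\delta$, and part i gives $\|u\|\le2\delta/c$. With $\eta=4M\delta^2/c^2$, it follows that
\[
\{d\le\delta-\eta\}\subset\{q\le\delta\}\subset\{d\le\delta+\eta\}.
\]
The middle set has volume $\omega_K\delta^Kv^b(1-(r^b/\delta)^2)_+^{K/2}$, where $\omega_K$ is the volume of the unit ball in $\R^K$.

Let $f\ge0$ be continuous with compact support, and put $X^b=f(\theta^b)v^b(1-(r^b/\delta)^2)_+^{K/2}$. Let $\underline f(\theta)$ and $\overline f(\theta)$ be the minimum and maximum of $f$ within distance $\delta/c$ of $\theta$. Then
\[
\int\underline f\;\I_{d\le\delta-\eta}\,d\theta\ \le\ \omega_K\delta^KX^b\ \le\ \int\overline f\;\I_{d\le\delta+\eta}\,d\theta .
\]
Take expectations as in (\ref{eq:volume}). Because $\ell$ is continuous, $\eta=o(\delta)$, and $\underline f,\overline f\to f$ uniformly with supports in a fixed compact set, the two bounds agree to first order:
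\[
\E[X^b]=\frac{\omega_L\,\delta^{L-K}}{\omega_K\sqrt{\det W}}\Big(\int f(\theta)\ell(\hat\psi|\theta)\,d\theta+o(1)\Big).
\]
Since $0\le X^b\le c^{-K}\max f$, the variance of $\sum_bX^b/(B\delta^{L-K})$ is $O(1/(B\delta^{L-K}))$. Chebyshev's inequality, applied with $f=\pi,\ \pi\varphi^+,\ \pi\varphi^-$, gives the result.\hfill$\square$

\paragraph{Example 3: The Weighting Matrix}
Let $K=1$, $L=2$, $W=\mathrm{diag}(1,4)$ and $\hat\psi=(1,-1)$. Given a fair coin and an independent $Z\sim\mathcal N(0,I_2)$, put $\psi=(\theta+Z_1,Z_2)$ on heads and $\psi=(Z_1,\theta+Z_2)$ on tails. The posterior is proportional to $\pi(\theta)[\phi(\theta-1)+\phi(\theta+1)]$.

On heads, $\theta^b=1-Z_1$ and $r^b=2|Z_2+1|$. On tails, $\theta^b=-1-Z_2$ and $r^b=|Z_1-1|$. As $\delta\to0$, tails receives twice the expected kernel weight of heads, for the kernel above as for the rectangular one. Since $\det(\psi_\theta'\psi_\theta)=1$ in both cases, weights that omit $W$ lead to $\pi(\theta)[\phi(\theta-1)+2\phi(\theta+1)]$. The factor $v^b$, which is $1$ on heads and $1/2$ on tails, restores the posterior.

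\section{Conclusion}

The reverse sampler is valid because its weights and the likelihood measure the same thing, the expected volume of the parameter values whose simulated statistics fall in a given set. Under exact identification, one change of variable and one exchange of integrals establish this, and the law of large numbers then gives the proposition of Forneron and Ng for all priors at once. Under over-identification, the same volume shows that the Jacobian must be measured in the norm that is minimized.

\end{document}
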